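# How Often Must the Designer Be Consulted? The Tradeoff between Sessions and Simulations in Smooth Convex Multiobjective Design

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Consider $l\ge2$ smooth convex objectives and smooth convex hard constraints, evaluated with their gradients by an expensive simulation. The feasible set is bounded and a strictly feasible design is known. The designer's preference is convex, Lipschitz and uniformly monotone, but unknown. It can be consulted in $r$ sessions, on outcomes already known to be attainable. We show that, for small $\varepsilon$ and in the worst case over the number of design parameters, the number of simulations needed to come within $\varepsilon$ of the best preference value is of exact order

$$\varepsilon^{-\gamma_r},\qquad \gamma_r=\frac{1}{2\,\bigl(1-(1-1/l)^r\bigr)},$$

with constants independent of $r$. Hence $\ln\ln(1/\varepsilon)/\ln\frac{l}{l-1}+O(1)$ sessions are necessary and sufficient to reach the order $\varepsilon^{-1/2}$ of a single known objective. Our algorithm simulates only feasible designs, asks only pairwise comparisons, and never delivers a design worse than the preceding one. The lower bound covers randomized methods that simulate infeasible designs. Its exponent is unchanged if the designer also answers $\varepsilon^{-o(1)}$ arbitrary yes/no questions.

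## 1. Introduction.

Optimization-based design usually starts from a problem with competing objectives,

$$(P_0)\qquad \min\ F(x)=(f_1(x),\dots,f_l(x))\quad\text{s.t. } x\in X=\{x\in\mathbb R^n:\ g_j(x)\le0,\ j=1,\dots,m\}.$$

Panier and Tits [1], building on [2], stress four features of such problems. The designer cannot state a preference function in advance. Simulations are costly. Hard constraints must hold throughout. Successive designs should improve. They give a superlinearly convergent feasible method for the minimax problem that is solved between two interventions of the designer.

This leaves open the cost of the design process as a whole. Without interaction one must prepare for every possible preference. With frequent interaction one can concentrate the simulations where they matter, but the designer has to come back many times. We determine what each additional consultation is worth, under the following assumptions. Here $l\ge2$, $\mathbf 1=(1,\dots,1)$, and vector inequalities are componentwise.

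**(A1)** The $f_i$ and $g_j$ are convex on $\mathbb R^n$ and have $L$-Lipschitz gradients, with $L\ge2$ known. The set $X$ lies in the unit ball, $g_j(0)\le-1$, and $0\le f_i\le1$ on $X$.

**(A2)** The preference function $u:\mathbb R^l\to\mathbb R$, of which smaller values are preferred, is convex and nondecreasing. For a known $\Lambda\ge2$,
$$t/\Lambda\le u(y+t\mathbf 1)-u(y)\le t\qquad\text{for all } y \text{ and all } t\ge0.$$

The numerical bounds in (A1) are obtained by scaling, and $n$ and $m$ are arbitrary. After normalization, (A2) covers weighted sums and the scaled maximum used in [1, 2]. Let $u^*=\min_Xu(F(x))$. A design $x\in X$ is *$\varepsilon$-optimal* if $u(F(x))\le u^*+\varepsilon$.

A *simulation* at $x$ returns all the values and gradients of the $f_i$ and $g_j$. At any time, let $M_0$ be the convex hull of the outcomes $F(x)$ of the feasible designs simulated so far, and call $M=M_0+\mathbb R^l_+$ the *menu*. By convexity, each point of $M$ is attained or bettered by a known feasible design. In a *session* no simulation is run, and the designer answers questions about $u$ on $M$, exactly. This is the setting of Pareto navigation [3]. Auxiliary computations are not counted.

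Put $q=1-1/l$ and $\gamma_r=1/(2(1-q^r))$. We prove two matching bounds, with constants $C$ that depend only on $l$ and $\Lambda$.

* With $r$ sessions, $C\sqrt L\,\varepsilon^{-\gamma_r}$ simulations suffice. All of them are feasible, and each session consists of at most $C\log^2(2/\varepsilon)$ pairwise comparisons (theorem 5).
* For $\varepsilon\le L^{-l}/C$ and $n$ large, $\sqrt L\,\varepsilon^{-\gamma_r}/(C(1+b)^3)$ simulations are necessary. This holds even if every session reveals $u$ on the entire menu, and the designer also answers a total of $b$ arbitrary yes/no questions about $u$ (theorem 10).

The extra questions can encode aspiration levels, good and bad values, or judgments of hypothetical outcomes. The exponent therefore does not depend on the style of the dialogue. For two objectives and $r=1,2,3,\dots$ it is $1,\frac23,\frac47,\dots$, and for three objectives it is $\frac32,\frac9{10},\frac{27}{38},\dots$.

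Interactive methods for an implicit concave utility go back to [4] and are surveyed in [5]. Running times have been obtained for interactive evolutionary algorithms on particular test problems [6]. The number of scalar problems solved in approximating a convex Pareto front is bounded in [7]. The cost of tracing a strongly convex front is studied in [8], and lower bounds for finding one Pareto stationary point are given in [9]. Optimization from comparisons alone is treated in [10]. For one smooth convex objective the optimal order is $\varepsilon^{-1/2}$, also under functional constraints [11, 12], and methods that query only feasible points are studied in [13]. We know of no earlier bound that relates simulations to the number of sessions. For $l=2$, our exponents also occur in batched bandit problems [14].

Several of our tools are borrowed. The algorithm uses an accelerated level iteration [15], the polytope construction of Bronshtein and Ivanov [16], whose nearest point problems also appear in [7], and the simplex growing idea of Lenstra [17]. The lower bound uses smoothed chains of affine functions [11, 18], random directions [19], and a double envelope [20]. It also uses pointer chasing [21]; nested convex instances in this spirit appear in [22]. The main new construction conceals the fine structure of both the Pareto front and the preference behind nested obstacles. Each obstacle has to be removed by its own simulations.

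Section 2 states the algorithm and section 3 analyzes it. Section 4 proves the lower bound, and section 5 concludes.

## 2. The Algorithm.

Let $Y=F(X)+\mathbb R_+^l$. This set is closed and convex, and it contains $M$. Let $R=12l(l+1)$. A *$\rho$-net* of a set is a maximal subset whose points are at mutual distance at least $\rho$. We write $|\cdot|$ for the standard norm. A *frame* is a point $c\in\mathbb R^l$ together with a Euclidean norm $\|\cdot\|$ on $\mathbb R^l$, and $B(a,s)$ denotes a closed ball for that norm.

The first of two auxiliary procedures tests whether a target set can be reached. It does not involve the designer.

**Procedure T$(D,\tau)$.** The data are a nonempty compact convex set $D\subset\mathbb R^l$ and $\tau\in(0,1]$. Let
$$\varphi(y)=\min_{y'\in D}\max_i\,(y_i-y'_i).$$
Set $z=0$. For $t=1,\frac12,\frac14,\dots$, ending with the first $t\le\tau/2$, perform the following stage.

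i) Set $\theta=\sqrt{t/(16L)}$, $K=\lceil2/\theta\rceil$ and $z_0=v_0=z$.

ii) For $k=0,\dots,K-1$, simulate $w_k=(1-\theta)z_k+\theta v_k$. Let $v_{k+1}$ be the projection of $v_k$ on the set of $v$ such that $|v|\le1$ and
$$\varphi\bigl(F(w_k)+F'(w_k)(v-w_k)\bigr)\le t,\qquad g_j(w_k)+\langle\nabla g_j(w_k),v-w_k\rangle\le-t\quad\forall j.\tag{1}$$
If this set is empty, or if $\sum_{i\le k}|v_{i+1}-v_i|^2>4$, stop with *failure*. Otherwise set $z_{k+1}=(1-\theta)z_k+\theta v_{k+1}$.

iii) Set $z=z_K$.

After the last stage, simulate $z$. Report *success* if $\varphi(F(z))\le\tau$, and *failure* otherwise.

The second procedure finds the shape of a set of good outcomes. It uses no simulation.

**Procedure S$(y,h)$.** The data are $y\in M_0$ and $h\in(0,1]$. Let
$$K(y,h)=\{y'\in M\cap[0,2]^l:\ u(y')\le u(y+h\mathbf 1)\}.$$
This convex set contains $y+[0,h]^l$, and membership in it is decided by at most one comparison. Start with the simplex whose vertices are $y$ and its neighbors in that cube.

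i) Take the frame in which the simplex is regular, with center $c$ and inradius 1.

ii) Test the points of a $\frac12$-net of the sphere of center $c$ and radius $R/6$. If none is in $K(y,h)$, return the frame.

iii) Otherwise take a net point in $K(y,h)$. Substitute it for the vertex at which its barycentric coordinate is largest in absolute value, and go back to (i).

**Algorithm A.**

*Parameters.* $r\ge1$, $\varepsilon\in(0,1)$, and
$$\eta_k=\min\{1,\ 4^{r-k}\varepsilon^{(1-q^k)/(1-q^r)}\},\qquad k=0,\dots,r.$$
Thus $1=\eta_0\ge\eta_1\ge\dots\ge\eta_r=\varepsilon$.

*Data.* $x_0=0$, and the frame with center $c=2\cdot\mathbf 1$ and the standard norm.

*Step 0.* Let $k$ be the first index with $\eta_k<1$, and set $x_i=0$ for $i<k$.

*Step 1. Simulations.* Simulate $x_{k-1}$. Set $\eta=\eta_{k-1}$ and $\delta=\eta_k/(4\Lambda\eta)$. For each point $a$ of a $\sqrt\delta$-net of the sphere of center $c$ and radius $2R$, set $s=0$, $\Delta=2R$, $y_a=c$, and repeat the following while $\Delta>\delta/7$.

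i) Call T$(B(a,s+\Delta/3),\tau)$ with $\tau=\eta\Delta/(3R)$.

ii) On success, choose $y'\in B(a,s+\Delta/3)$ with $F(z)\le y'+\tau\mathbf 1$ and set $y_a=y'+\tau\mathbf 1$. On failure, increase $s$ by $\Delta/3$.

iii) Replace $\Delta$ by $2\Delta/3$.

*Step 2. Session.* Set $y=F(x_{k-1})$ and $h=\delta\eta$. Repeat the following $\lceil\log_2(1/h)\rceil$ times.

i) Call S$(y,h)$. In the frame it returns, take a $\frac12$-net of the ball of radius $R/3$ about the center.

ii) By comparisons, find the best among $y$ and the net points that lie in $M$. Replace $y$ by a point of $M_0$ that is componentwise no larger than this best point.

Then call S$(y,\eta_k)$ and adopt the frame it returns.

*Step 3. Updates.* Write $y$ as a convex combination of simulated outcomes, and let $x_k$ be the same combination of the corresponding designs. If $k=r$, stop. Otherwise increase $k$ by one and return to step 1. □

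The frame lets step 1 spend its simulations on a region that contains the most preferred outcome, whatever the shape of that region.

## 3. Convergence analysis.

We assume (A1) and (A2). Throughout, $C$ denotes constants that depend only on $l$ and $\Lambda$.

**Lemma 1.** *Procedure T makes at most $C\sqrt{L/\tau}$ simulations, all at feasible points. It succeeds if $D\cap Y\neq\emptyset$.*

*Proof.* The count is a geometric sum, since the last $t$ exceeds $\tau/4$.

Suppose that stage $t$ starts with $g_j(z_0)\le-t$ for all $j$, as is the case for $t=1$. Then $w_0=z_0$ is feasible. We have $z_{k+1}-w_k=\theta(v_{k+1}-v_k)$. Smoothness, convexity and (1) give
$$g_j(z_{k+1})\le(1-\theta)g_j(z_k)-\theta t+\tfrac t{32}|v_{k+1}-v_k|^2.$$
Until the procedure stops, therefore, $g_j(z_k)\le-7t/8$. In particular the next stage starts as required.

The point $w_{k+1}$ is a convex combination of $z_k$ and $v_{k+1}$. At both of these, the linearization of $g_j$ about $w_k$ is at most $-7t/8$. All points involved lie in the unit ball, so $|w_{k+1}-w_k|\le4\theta$. Hence
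$$g_j(w_{k+1})\le-7t/8+8L\theta^2<0.$$

Now let $D\cap Y\ne\emptyset$, so that $\varphi(F(\bar x))\le0$ for some $\bar x\in X$. The function $\varphi$ is convex and nondecreasing, and $\varphi(y+t\mathbf 1)=\varphi(y)+t$. By (A1) and convexity, $(1-t)\bar x$ satisfies (1) for every $k$. The projections thus exist, and $\sum_k|v_{k+1}-v_k|^2\le|v_0-(1-t)\bar x|^2\le4$. So the procedure does not stop early. As above,
$$\varphi(F(z_{k+1}))\le(1-\theta)\varphi(F(z_k))+\theta t+\tfrac t{32}|v_{k+1}-v_k|^2.$$
If $\varphi(F(z_0))\le4t$, as is the case for $t=1$, it follows that $\varphi(F(z_K))\le t+3e^{-2}t+t/8\le2t$. By induction this holds at every stage, and the last one ends in success. □

Fix $y^*\in F(X)$ with $u(y^*)=u^*$. Call a frame *$\eta$-accurate* if
$$c\in[0,2]^l,\quad B(c,1)\subset M,\quad\|y^*-c\|\le R,\quad\|\eta\mathbf 1\|\le R,\quad u(c)\le u^*+2\eta.\tag{2}$$
The initial frame is 1-accurate once $0$ has been simulated.

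**Lemma 2.** *If the frame is $\eta$-accurate, step 1 makes at most $C\delta^{-(l-1)/2}\sqrt{L/(\delta\eta)}$ simulations. Afterwards $y^*+s(c-y^*)\in M$ for all $s\in[\delta,1]$.*

*Proof.* We have $\|\tau\mathbf 1\|\le\Delta/3$. By lemma 1, the loop preserves the relations
$$s\le\operatorname{dist}(a,Y),\qquad y_a\in M,\qquad\|y_a-a\|\le s+\Delta.$$
It therefore ends with $\|y_a-a\|\le\operatorname{dist}(a,Y)+\delta/7$. Its cost is a geometric sum bounded by $C\sqrt{L/(\delta\eta)}$, and the net has at most $C\delta^{-(l-1)/2}$ points.

Take $c$ as the origin, use the inner product of the frame, and let $Z=Y\cap B(0,R)$. Given a unit vector $e$, let $\bar y$ maximize $\langle e,\cdot\rangle$ over $Z$. Choose $\lambda\ge R$ such that $\bar a=\bar y+\lambda e$ has norm $2R$, and a net point $a$ with $\|a-\bar a\|^2\le\delta$. Since $\|a-\bar y\|\le3R$, we have $\|a-y_a\|^2\le\|a-\bar y\|^2+R\delta$. Expanding the square gives
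$$2\lambda\langle e,\bar y-y_a\rangle\le R\delta-2\langle a-\bar a,\bar y-y_a\rangle-\|\bar y-y_a\|^2\le(R+1)\delta.$$
By (2), $\langle e,\bar y\rangle\ge1$. Hence $\langle e,y_a\rangle\ge\langle e,\bar y\rangle-\delta\ge(1-\delta)\langle e,\bar y\rangle$. As $e$ is arbitrary, the convex hull of the $y_a$ contains $(1-\delta)Z$. Finally, $Z$ contains the segment from $c$ to $y^*$. □

**Lemma 3.** *Procedure S makes at most $C\log(2/h)$ comparisons and returns a frame with $B(c,1)\subset K(y,h)\subset B(c,R/3)$.*

*Proof.* The simplex has circumradius $l$. A point at distance $R/6=2l(l+1)$ from $c$ thus has a barycentric coordinate of absolute value at least 2, so each substitution at least doubles the volume. The volume starts at $h^l/l!$ and never exceeds $2^l$. This gives the count.

The first inclusion holds because the simplex stays in $K(y,h)$. If the second failed, $K(y,h)$ would contain a point $y'$ with $\|y'-c\|=R/3$. It would then contain $B((c+y')/2,\frac12)$, and hence a net point. □

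**Lemma 4.** *If step 1 uses an $\eta_{k-1}$-accurate frame, then step 2 makes at most $C\log^2(2/\varepsilon)$ comparisons. It ends with $u(y)\le u^*+\eta_k$ and an $\eta_k$-accurate frame.*

*Proof.* The count follows from lemma 3, since $h=\eta_k/(4\Lambda)$. Put $y_s=y^*+s(c-y^*)$, with $c$ the old center. By lemma 2 and (2),
$$y_s\in M\cap[0,2]^l,\qquad u(y_s)\le u^*+2s\eta\qquad(\delta\le s\le1).\tag{3}$$

Let $\hat y\in M_0$ minimize $u$ over $M$. In each repetition, the set $\frac12(\hat y+K(y,h))\subset K(y,h)$ contains a ball of radius $\frac12$, and hence a net point. By convexity, the gap $u(y)-u(\hat y)$ is replaced by at most $\frac12(u(y)-u(\hat y)+h)$. The gap starts at no more than 1, so it ends at no more than $2h$. With (3) for $s=\delta$, this gives $u(y)\le u^*+4h\le u^*+\eta_k$.

By (A2),
$$u^*+4\delta\eta=u^*+\eta_k/\Lambda\le u(y+\eta_k\mathbf 1)\le u^*+2\eta_k.$$
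So $K(y,\eta_k)$ contains $y_\delta$ and $y_{2\delta}$, as well as $y$ and $y+\eta_k\mathbf 1$. By lemma 3, these four points are within $R/3$ of the new center in the new norm. Since $y^*=2y_\delta-y_{2\delta}$, all the conditions (2) follow. □

**Theorem 5.** *Under (A1) and (A2), for all $r\ge1$ and $\varepsilon\in(0,1)$, algorithm A returns an $\varepsilon$-optimal design after at most*
$$C\sqrt L\,\varepsilon^{-\gamma_r}$$
*simulations, where $C$ depends only on $l$ and $\Lambda$. It holds at most $r$ sessions, each of at most $C\log^2(2/\varepsilon)$ comparisons between points of the menu. Every simulated design and every $x_k$ is feasible, and $u(F(x_k))\le u(F(x_{k-1}))$.*

*Proof.* By lemma 1 and convexity, the simulated designs and $x_k$ are feasible, and $F(x_k)\le y$. Step 2 starts from $F(x_{k-1})$ and never increases $u(y)$. Lemma 4 and induction give $u(F(x_k))\le u^*+\eta_k$.

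Let $Q=\varepsilon^{-\gamma_r}$. If iteration $k$ is performed, then
$$\eta_k^{-1/2}=2^{k-r}Q^{1-q^k},\qquad\eta_{k-1}^{-1/2}\ge2^{k-1-r}Q^{1-q^{k-1}}.$$
Since $lq^k=(l-1)q^{k-1}$, lemma 2 bounds its cost by
$$C\sqrt L\,\eta_{k-1}^{(l-1)/2}\eta_k^{-l/2}\le C\sqrt L\,2^{k-r+l-1}Q.$$
Summing over $k\le r$ completes the proof. □

## 4. Optimality of the rate.

We now give the method more power. It may be randomized, and it may simulate any point of $\mathbb R^n$, also after the last session. Each session discloses the whole restriction of $u$ to the current menu. During its sessions the method may also ask a total of $b$ adaptively chosen yes/no questions, each an arbitrary predicate of $u$. The method's rules are assumed measurable. Auxiliary notation is local to this section, and constants depend only on $l$.

The hard instances place the optimum at the end of a chain of pointers, which belong alternately to the designer and to the simulated system.

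*The tree.* Let $d=l-1$. Let $\theta\in(0,\frac1{24}]$ be a constant fixed below, and put $\theta_i=2^{i-2r}\theta$. Take positive widths $w_0,\dots,w_{2r+1}$ such that
$$\begin{gathered}w_0\le\tfrac14,\qquad w_{i+1}\le w_i/16\quad(0\le i\le2r),\\ w_{i+1}\le\theta_iw_i,\qquad w_i\le\theta_i,\qquad w_i\sqrt L\le\tfrac12\quad(i\text{ odd},\ i<2r).\end{gathered}\tag{4}$$

We build a tree of depth $2r+1$ whose nodes $\alpha$ have centers $a_\alpha\in\mathbb R^d$. The root has center $0$. A node of depth $i\le2r$ has
$$B_i=\Bigl\lceil\bigl(\theta_iw_i/(20w_{i+1})\bigr)^d\Bigr\rceil$$
children. Their centers are within $\theta_iw_i$ of $a_\alpha$ and at least $20w_{i+1}$ apart, which is possible by a volume comparison. By (4) and induction, any two centers of depth $i$ are at least $20w_i$ apart. Moreover, the ball of radius $3w_{i+1}$ about the center of a child lies in the ball of radius $w_i/2$ about that of its parent.

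Each node $\alpha$ other than a leaf has a *pointer* to one of its children, $\alpha^+$. Nodes of even depth are *designer nodes*, and nodes of odd depth less than $2r$ are *gates*. Following the pointers from the root gives a path $\alpha_0,\dots,\alpha_{2r+1}$. Let $p^*$ be the center of its leaf.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on the ball of radius $\frac12$ and is supported in the open unit ball. For $\alpha$ of depth $i\le2r$, define the bump
$$\phi_\alpha(p)=\chi\Bigl(\frac{p-a_\alpha}{w_i}\Bigr)\bigl(|p-a_{\alpha^+}|^2-|p-a_\alpha|^2\bigr).$$
Its derivatives of order $j=0,1,2$ are $O(\theta_iw_i^{2-j})$. We fix $\theta$ so small that their norms are at most $2^{i-2r}w_i^{2-j}/8$. Bumps of equal depth have disjoint supports. Hence any sum of distinct bumps of depth at least $i$ is at most $w_i^2/4$ in absolute value, and its gradient and Hessian have norm at most $\frac14$.

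Let $V_0(p)=\frac12|p|^2$ for $|p|\le\frac12$, and $V_0(p)=\frac12|p|-\frac18$ otherwise. Set
$$\Psi_i(p)=\tfrac12|p|^2+\sum_{\substack{\text{gates}\\ \text{of depth}<i}}\phi_\alpha(p),\qquad V_i(p)=V_0(p)+\sum_{\substack{\text{designer nodes}\\ \text{of depth}<i}}\phi_\alpha(p),$$
and write $\Psi=\Psi_{2r+1}$ and $V=V_{2r+1}$. The Hessian of $\Psi_i$ lies between $\frac34I$ and $\frac54I$. The function $V_i$ is convex, with $|\nabla V_i|\le1$. By induction on $i$, using the nesting of the balls,
$$\Psi_i(p)+V_i(p)=|p-a_{\alpha_i}|^2\qquad\text{for }|p-a_{\alpha_i}|\le w_i.\tag{5}$$

*The objectives.* For a gate $\alpha$ of depth $i$, let $A_\alpha$ be the affine function tangent to $\Psi_i$ at $a_\alpha$. It depends only on the pointers of the gates that are proper ancestors of $\alpha$, and $|\nabla A_\alpha|\le1$. The bounds above give
$$\Psi(p)\ge A_\alpha(p)+\tfrac38|p-a_\alpha|^2-\tfrac14w_i^2\quad\text{for all }p,\tag{6}$$
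$$\Psi(p)\le A_\alpha(p)+w_i^2\quad\text{for }|p-a_\alpha|\le w_i.\tag{7}$$

Let $T_i=\lfloor\theta_i\sqrt L/w_i\rfloor$, $\sigma_i=w_i^2/(4T_i)$ and $\beta_i=\sqrt{L\sigma_i}$. By (4), $T_i\ge1$ and $\beta_i\le\frac14$. Designs are written $x=(p,z)\in\mathbb R^d\times\mathbb R^\nu$. The gate $\alpha$ carries the *pieces*
$$\pi_{\alpha j}(p,z)=A_\alpha(p)+3w_i^2+\beta_i\langle e_{\alpha j},z\rangle-2j\sigma_i,\qquad j=1,\dots,T_i,$$
where the vectors $e_{\alpha j}$ of all the gates form an orthonormal family. Pieces are identified by their labels $(\alpha,j)$. Define
$$E(p,z)=\max\Bigl\{\Psi(p),\ \tfrac12|p|^2+|z|-2,\ \max_{\alpha,j}\pi_{\alpha j}(p,z)\Bigr\},$$
$$E^\#(p,z)=\max_s\,\{E(s,z)-|s-p|^2\},$$
$$H(p,z)=\min_{p',z'}\,\Bigl\{E^\#(p',z')+|p-p'|^2+\tfrac L2|z-z'|^2\Bigr\}.\tag{8}$$

The operation $\#$ preserves convexity and commutes with maxima. Thus $E^\#$ is the maximum of the finite convex functions $\Psi^\#(p)$, $|p|^2+|z|-2$, and $\pi_{\alpha j}^\#=\pi_{\alpha j}+\frac14|\nabla A_\alpha|^2$. The Moreau envelope $H$ is convex and has the $L$-Lipschitz gradient $(2(p-p'),L(z-z'))$, where $x'=(p',z')$ is the minimizer in (8). Since $E^\#(p',z')+|p-p'|^2\ge E(p,z')$,
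$$H(x)\ge\Psi(p),\qquad H(x)\ge\pi_{\alpha j}(x)-\sigma_i/2.\tag{9}$$
We also note that
$$\max\{\Psi(p),\ \pi_{\alpha j}(p,z)\}\le\tfrac12|p|^2+\tfrac14+\tfrac14|z|.\tag{10}$$

Let the rows of the $l\times d$ matrix $\Xi$ be the vertices of a regular simplex centered at $0$ with inradius 1. They have norm $d$. We use coordinates $(p,h)$ on the outcome space, defined by
$$y=\frac{(l+h)\mathbf 1+\Xi p}{3l}.$$
Let $F(p,z)$ be the outcome with coordinates $(p,H(p,z))$. The only constraint is $|x|^2-1\le0$.

Every vector in the unit ball is a convex combination of the rows of $\Xi$. Hence, for any convex $\psi$ with $|\nabla\psi|\le1$, the function $(h+\psi(p))/(3l)$ is convex and nondecreasing in $y$. It increases by $t$ when $t\mathbf 1$ is added to $y$.

*The preference.* For odd $i\le2r+1$, let
$$U_i=\frac{\mu_i}{3l}\bigl(h+V_i(p)-\zeta_i\bigr),\qquad u_i=\max\{U_1,U_3,\dots,U_i\},\qquad u=u_{2r+1}.$$
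Here $\mu_1=1$ and $\mu_{i+2}=\mu_i-\theta_i$, so that $\frac12\le\mu_i\le1$. The offsets are $\zeta_i=w_{i+1}^2/4$ for $i<2r$, and $\zeta_{2r+1}=0$. They satisfy $|V_{i'}-V_i|\le\zeta_i$ for $i'\ge i$.

The objectives do not depend on the designer's pointers. The function $u_i$ depends only on the designer's pointers of depth less than $i$.

**Lemma 6.** *The instance satisfies (A1), and (A2) with $\Lambda=2$. Every $\varepsilon$-optimal design has $|p-p^*|\le4\sqrt{l\varepsilon}$.*

*Proof.* On $X$, (9) and (10) give $-\frac1{64}\le H\le E^\#\le|p|^2+\frac12$. Hence $0\le F\le\mathbf 1$ on $X$. The other conditions were noted above.

Let $z^*=-\sum(4w_i^2/\beta_i)e_{\alpha_ij}$, the sum running over all pieces of the gates on the path. Then $|z^*|^2=\sum_i64T_i^2w_i^2/L\le\frac14$, so $x^*=(p^*,z^*)$ is feasible. We claim that
$$E(s,z^*)\le P(s):=\Psi(p^*)+\langle\nabla\Psi(p^*),s-p^*\rangle+|s-p^*|^2\quad\text{for all }s.$$
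Indeed, $P(s)\ge\Psi(s)+\frac38|s-p^*|^2$. At $z^*$, the second function in the definition of $E$ lies below $\Psi$. By (6), so do the pieces on the path. By (6) again, a piece of a gate $\alpha$ off the path exceeds $\Psi$ by at most $\frac{13}4w_i^2$, and only where $|s-a_\alpha|\le3w_i$. There $|s-p^*|\ge16w_i$, and the claim follows.

Taking $p'=p^*-\frac12\nabla\Psi(p^*)$ and $z'=z^*$ in (8) now gives $H(x^*)\le\Psi(p^*)$. By (5), $\Psi(p^*)+V(p^*)=0$. Hence $U_i(F(x^*))\le0$ for every $i$, and $u^*\le0$.

On the other hand, $\Psi+V$ is strongly convex with modulus $\frac34$, and by (5) it attains its minimum $0$ at $p^*$. By (9), every design satisfies
$$u(F(x))\ge U_{2r+1}(F(x))\ge|p-p^*|^2/(16l).\qquad\square$$

Call a piece *active* at $x$ if $\pi^\#_{\alpha j}(x')=E^\#(x')$. Call it *hidden* at $x$ if $\beta_i|\langle e_{\alpha j},z\rangle|\le\sigma_i/4$. The next lemma shows that a simulation makes progress on only one gate of each depth, and that a gate screens everything beneath it.

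**Lemma 7.** *Let $S$ be a set of pieces and let $x=(p,z)$. Suppose that $|z|\ge5$, or that every piece outside $S$ is hidden at $x$.*

*i) At each depth, at most one piece outside $S$ is active at $x$.*

*ii) Suppose that the gate $\alpha$ has a piece outside $S$, and that no piece of a proper descendant of $\alpha$ is in $S$. Then no piece of a proper descendant is active at $x$. Moreover, changing the pointer of $\alpha$ changes neither $H(x)$, nor $\nabla H(x)$, nor the set of active pieces.*

*Proof.* Since $E^\#$ is 1-Lipschitz in $z$, we have $|z-z'|\le1/L$. If $|z|\ge5$, then $|z'|>4$. By (10), the function $\frac12|s|^2+|z''|-2$ then strictly dominates the others for all $s$ and all $z''$ near $z'$, whatever the pointers. Both assertions follow.

Suppose instead that every piece outside $S$ is hidden. If $z'\ne0$, optimality in (8) gives
$$L(z-z')=\lambda_0\,z'/|z'|+\sum\lambda_{\alpha j}\beta_ie_{\alpha j}$$
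with coefficients in $[0,1]$. Taking inner products shows that every hidden piece has
$$-\tfrac54\sigma_i\le\beta_i\langle e_{\alpha j},z'\rangle\le\tfrac14\sigma_i.\tag{11}$$
This also holds if $z'=0$. Consequently, for every hidden piece, all $s$, and all $z''$ near $z'$,
$$A_\alpha(s)+2w_i^2<\pi_{\alpha j}(s,z'')<A_\alpha(s)+3w_i^2.\tag{12}$$
These inequalities are unaffected by changes of pointers. By (6), a hidden piece can reach $\Psi(s)$ only if $|s-a_\alpha|\le3w_i$.

i) The offsets of the pieces of one gate differ by at least $2\sigma_i$. By (11), only the hidden piece of least index can be active. If it is active, it equals $E(s,z')\ge\Psi(s)$ at $s=p'+\frac12\nabla\Psi_i(a_\alpha)$, the point that realizes its $\#$-transform. Therefore
$$|p'+\tfrac12\nabla\Psi_i(a_\alpha)-a_\alpha|\le3w_i.$$
If this held for two gates of depth $i$, with centers $a$ and $\tilde a$, we would get $|a-\tilde a|\le\frac58|a-\tilde a|+6w_i$. This contradicts $|a-\tilde a|\ge20w_i$.

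ii) Let $\alpha$ have depth $i$, and let $\Omega$ be the ball of radius $w_i$ about $a_\alpha$. Fix $z''$ near $z'$. On $\Omega$, a hidden piece of $\alpha$ exceeds $\Psi+w_i^2$, by (7) and (12). The pieces of proper descendants are hidden. By (6) and (12), they are less than $\Psi+w_i^2$ on $\Omega$ and less than $\Psi$ off $\Omega$.

These pieces thus never attain the maximum that defines $E(\cdot,z'')$, and $\Psi$ does not attain it on $\Omega$. This is true for every value of the pointer of $\alpha$. That pointer affects only these pieces and the values of $\Psi$ on $\Omega$. Hence $E^\#$ near $x'$ does not depend on it. By convexity, $x'$ remains the minimizer in (8), and the assertions follow. □

In a run of a method, let $S_t$ be the set of pieces active at one or more of the first $t$ simulated points, with $S_0=\emptyset$. A gate is *open* once all its pieces are in $S_t$, and *closed* until then.

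**Lemma 8.** *Consider a deterministic method that makes at most $N$ simulations. Draw the orthonormal family uniformly at random. If $\nu$ is large enough, independently of the method, then the following holds with probability at least $15/16$. For every choice of pointers and every $t$, the $t$-th simulated point and the set $S_{t-1}$ satisfy the hypothesis of lemma 7.*

*Proof.* Let $H^S$ be defined like $H$, with the pieces outside $S$ deleted. If $S$ contains all the pieces active at $x$, the deletion leaves $E^\#$ unchanged near $x'$. Then $H^S$ and $H$ have the same value and gradient at $x$.

Fix the pointers and any chain of sets of pieces $\emptyset=S'_0\subset\dots\subset S'_N$. Consider the fictitious run whose $t$-th simulation is answered from $H^{S'_t}$. Stop it after $N$ simulations, or earlier if the method becomes undefined. Its $t$-th point depends only on the vectors of the pieces in $S'_{t-1}$. Given these, any other vector $e$ of the family is uniform on the unit sphere of their orthogonal complement. If $|z|<5$, the conditional mean of $\langle e,z\rangle^2$ is at most $25/(\nu-\nu_0)$, where $\nu_0$ is the total number of pieces.

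The number of choices of pointers, chain, index $t$ and piece does not depend on $\nu$. By Markov's inequality and a union bound, for large $\nu$ the required property holds in all the fictitious runs at once, with probability at least $15/16$. Each real run coincides with the fictitious run for its own chain $(S_t)$. □

Call the family *good* if it has the property in lemma 8. For a good family, lemma 7 and induction on $t$ give two facts.

**(F1)** At most $N/T_i$ gates of depth $i$ are ever opened in a run.

**(F2)** As long as a gate is closed, changing its pointer changes neither the run nor the sets $S_t$.

A closed gate also screens the designer's deeper pointers.

**Lemma 9.** *For a good family, as long as the gate $\alpha_i$ on the path is closed, $u=u_i$ on the menu.*

*Proof.* Some piece of $\alpha_i$ is hidden at every feasible point simulated so far. By (9), each such point has
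$$H(x)\ge A_{\alpha_i}(p)+3w_i^2-(2T_i+1)\sigma_i\ge A_{\alpha_i}(p)+2w_i^2.\tag{13}$$
The function $h-A_{\alpha_i}(p)$ is affine and nondecreasing in $y$, so it is at least $2w_i^2$ on $M$. By (5), $-A_{\alpha_i}$ is tangent to the convex function $V_i$. Therefore $\omega:=h+V_i(p)\ge2w_i^2$ on $M$. By (4), $\theta_i\omega\ge2\zeta_i$. For odd $i'>i$ we obtain, on $M$,
$$3l\,U_{i'}\le(\mu_i-\theta_i)\omega+\zeta_i\le\mu_i\omega-\zeta_i\le3l\,U_i.\qquad\square$$

**Theorem 10.** *There is a constant $C$, depending only on $l$, with the following property. Let $L\ge2$, $r\ge1$, $b\ge0$ and $0<\varepsilon\le L^{-l}/C$. Suppose that a method of the kind described in this section uses at most $N$ simulations, $r$ sessions and $b$ extra questions. Suppose also that it returns an $\varepsilon$-optimal design with probability at least $\frac12$ on every instance, of every dimension $n$, that satisfies (A1), and (A2) with $\Lambda=2$. Then*
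$$N\ge\frac{\sqrt L\ \varepsilon^{-\gamma_r}}{C\,(1+b)^3}.$$

*Proof.* Put
$$\tilde\varepsilon=l\,(25600/\theta^3)^2(1+b)^{2/d}\,\varepsilon,\qquad Q=\tilde\varepsilon^{-\gamma_r}.$$
Since $\gamma_r\le l/2\le d$, it suffices to prove $N\ge c\sqrt L\,Q/(1+b)$ for some constant $c>0$. Let $C_1$ be a large constant.

*Case 1: $Q<C_1(1+b)\varepsilon^{-1/2}$.* Here a bound of order $\sqrt{L/\varepsilon}$ is enough. Use the construction with no bumps and a single gate, of center $0$ and width $w=\sqrt{2l\varepsilon}$. Give it $T=\lfloor\sqrt L/(8w)\rfloor$ pieces, and take $u=h/(3l)$. For $C$ large, $w\sqrt L\le\frac12$ and $T\ge\sqrt L/(16w)$. As in lemma 6, $(0,z^*)$ is feasible and $u^*\le0$.

Count the output as simulation number $N+1$, and apply lemmas 7(i) and 8. If $N<T$ and the family is good, some piece is hidden at the output, provided the output is feasible. Then (13) gives $u\ge2w^2/(3l)>\varepsilon$ there. This holds for every value of the method's random seed, so $N\ge T$.

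*Case 2: $Q\ge C_1(1+b)\varepsilon^{-1/2}$.* We first choose the widths. With $G=64^l$, set
$$w_{2k-1}=G^{k-r}Q^{q^k-1},\qquad w_{2k}=\frac{\theta_{2k-1}^2\,w_{2k-1}}{20(1+b)^{1/d}}\quad(0\le k\le r),\qquad w_{2r+1}=\frac{\theta w_{2r}}{320},$$
where $w_{-1}$ is only auxiliary. Then $w_{2r-1}=\sqrt{\tilde\varepsilon}$ and $w_{2r+1}=\sqrt{l\varepsilon}$.

We check (4). For $k\ge1$ we have $w_{2k-1}\le G^{k-r}Q^{-1/l}$ and $Q^{1/l}\ge C^{1/(2l)}\sqrt L$. This gives the last two conditions when $C$ is large. The only other condition that is not immediate is $w_{2k-2}\ge16w_{2k-1}$ for $1\le k\le r$. We have $Q^{q^r}=Q\sqrt{\tilde\varepsilon}\ge C_1(1+b)^{l/d}$ and $q^{k-1}\ge q^r(1+(r-k)/l)$. Hence, for $C_1$ large,
$$\frac{w_{2k-2}}{w_{2k-1}}=\frac{\theta^2\,16^{k-r}\,Q^{q^{k-1}/l}}{1280\,G\,(1+b)^{1/d}}\ge\frac{\theta^2C_1^{1/l}}{1280\,G}\Bigl(\frac{C_1^{1/l^2}}{16}\Bigr)^{r-k}\ge16.$$

These widths give
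$$B_{2r}\ge16,\qquad B_{2k-1}\ge(1+b)/\theta_{2k-1}\quad(1\le k\le r).\tag{14}$$
They also satisfy $w_{2k-3}^{l-1}/w_{2k-1}^l=G^{r-k-d}Q$. So, for $1\le k\le r$ and some constant $c_1>0$,
$$T_{2k-1}B_{2k-2}\ge\frac{\theta_{2k-3}^{3d+1}\sqrt L}{2\cdot400^d(1+b)}\,G^{r-k-d}Q\ge c_12^{r-k}\frac{\sqrt L\,Q}{1+b}.\tag{15}$$

We may assume that exactly $r$ sessions are held. Fix the random seed and a good family, and draw all pointers independently and uniformly. For $1\le k\le r$, let $\mathcal E_k$ be the event that, for every $j\le k$, the gate $\alpha_{2j-1}$ is closed when session $j$ is held. Let $\mathcal E_{r+1}$ be the event that $\mathcal E_r$ occurs and the output is not $\varepsilon$-optimal. Put
$$\rho_k=\frac N{T_{2k+1}B_{2k}}\quad(0\le k<r),\qquad\rho_r=\frac1{16}.$$
Before the first session, the run does not depend on the pointer of the root. By (F1), $\Pr(\mathcal E_1)\ge1-\rho_0$. We claim that
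$$\Pr(\mathcal E_k\setminus\mathcal E_{k+1})\le2\rho_k+b/B_{2k-1}\qquad(1\le k\le r).\tag{16}$$

Write $B=B_{2k-1}$. Condition on the pointers of depth less than $2k-1$, which determine $\alpha_{2k-1}$. Condition also on all the other pointers, except the pointer $J$ of $\alpha_{2k-1}$ and the pointers $W=(W_1,\dots,W_B)$ of its children. Let $\tau\in\{0,1\}^b$ list the answers to the extra questions of the first $k$ sessions, padded with zeros. We make two observations.

(a) Given $W$, the occurrence of $\mathcal E_k$ does not depend on $J$. If $\mathcal E_k$ occurs, $\tau$ does not depend on $J$ either. Both statements follow from (F2).

(b) Two runs in $\mathcal E_k$ with the same $J$ and $\tau$ coincide until session $k+1$ begins, or to the end if $k=r$. Indeed, they have the same objectives and receive the same yes/no answers. By lemma 9, session $j\le k$ otherwise discloses only $u_{2j-1}$ on the menu, and this function does not depend on $W$.

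By (b), we can define a set $O(j,\tau)$ of children of the $j$-th child of $\alpha_{2k-1}$, using any run in $\mathcal E_k$ with $J=j$ and answers $\tau$. For $k<r$, it consists of those that are open when session $k+1$ begins. For $k=r$, it consists of those whose center is within $4w_{2r+1}$ of the $p$-component of the output. If there is no such run, the set is empty.

By (F1), or by the separation of the leaves and (14), $O(j,\tau)$ has at most $\rho_kB_{2k}$ elements. On $\mathcal E_k\setminus\mathcal E_{k+1}$ we have $W_J\in O(J,\tau)$; for $k=r$ this is lemma 6.

Let $Z_\tau$ be the number of indices $j$ with $W_j\in O(j,\tau)$. By (a), averaging first over $J$ bounds the conditional probability of $\mathcal E_k\setminus\mathcal E_{k+1}$ by $B^{-1}\,\mathbb E\max_\tau Z_\tau$. For each fixed $\tau$, independence gives
$$\mathbb E\exp(Z_\tau)\le(1+2\rho_k)^B\le\exp(2\rho_kB).$$
By Jensen's inequality,
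$$\mathbb E\max_\tau Z_\tau\le\ln\sum_\tau\mathbb E\exp(Z_\tau)\le b+2\rho_kB.$$
This proves (16).

Suppose now that $N\le c_1\sqrt L\,Q/(32(1+b))$. By (15), $\sum_{k<r}\rho_k\le\frac1{16}$. By (14), $\sum_kb/B_{2k-1}\le\frac1{16}$. Add (16) over $k$, and include the probabilities that $\mathcal E_1$ fails and that the family is not good. The probability of success, averaged over the seed and the instance, is at most
$$2\Bigl(\frac1{16}+\frac1{16}\Bigr)+\frac1{16}+\frac1{16}=\frac38.$$
Some fixed instance therefore has success probability below $\frac12$, a contradiction. □

**Corollary 11.** *Fix $l$, $L$ and $\Lambda$. Let $N_r(\varepsilon)$ be the least number of simulations that guarantees an $\varepsilon$-optimal design under (A1) and (A2), in every dimension, with $r$ sessions and no extra questions. Let $\varepsilon\to0$.*

*i) $N_r(\varepsilon)=\Theta(\varepsilon^{-\gamma_r})$, uniformly in $r\ge1$.*

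*ii) For $r=r(\varepsilon)$, we have $N_r(\varepsilon)=O(\varepsilon^{-1/2})$ if and only if*
$$r\ge\frac{\ln\ln(1/\varepsilon)}{\ln(l/(l-1))}-O(1).$$

*iii) If $b=\varepsilon^{-o(1)}$ extra questions are allowed, the least number of simulations is $\varepsilon^{-\gamma_r+o(1)}$.*

*Proof.* Parts (i) and (iii) follow from theorems 5 and 10. For (ii), note that $q^r/2\le\gamma_r-\frac12\le lq^r/2$. So $\varepsilon^{1/2-\gamma_r}$ is bounded exactly when $q^r\ln(1/\varepsilon)$ is bounded. □

## 5. Conclusion.

Under (A1) and (A2), the worst-case value of interaction in multiobjective design is given by the exponents $\gamma_r$. They fall from $l/2$ for one session toward $1/2$, and a doubly logarithmic number of sessions removes the cost of not knowing the preference, up to a constant factor. The feasibility and improvement requirements of [1], with improvement measured by the true preference from one session to the next, also cost only a constant factor.

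The constants in theorem 5 grow rapidly with $l$, and the lower bound uses a large number of design parameters. We do not claim that the power of $1+b$ in theorem 10 is the best possible. Strongly convex objectives, preferences that are only quasiconvex, and inexact answers are not treated here.

## References

[1] E.R. Panier and A.L. Tits, "A Superlinearly Convergent Method of Feasible Directions for Optimization Problems Arising in the Design of Engineering Systems," SRC TR 85-37, University of Maryland (1985).

[2] W.T. Nye and A.L. Tits, "An Application-Oriented, Optimization-Based Methodology for Interactive Design of Engineering Systems," *Int. J. Control* vol. 43 (1986).

[3] M. Monz, K.H. Küfer, T.R. Bortfeld, and C. Thieke, "Pareto Navigation: Algorithmic Foundation of Interactive Multi-Criteria IMRT Planning," *Phys. Med. Biol.* vol. 53 (2008).

[4] A.M. Geoffrion, J.S. Dyer, and A. Feinberg, "An Interactive Approach for Multi-Criterion Optimization, with an Application to the Operation of an Academic Department," *Management Science* vol. 19 (1972).

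[5] K. Miettinen, J. Hakanen, and D. Podkopaev, "Interactive Nonlinear Multiobjective Optimization Methods," pp. 931-980 in *Multiple Criteria Decision Analysis: State of the Art Surveys*, 2nd ed., Springer (2016).

[6] D. Brockhoff, M. López-Ibáñez, B. Naujoks, and G. Rudolph, "Runtime Analysis of Simple Interactive Evolutionary Biobjective Optimization Algorithms," *Lecture Notes in Computer Science* vol. 7491, pp. 123-132 (2012).

[7] Ç. Ararat, F. Ulus, and M. Umer, "Convergence Analysis of a Norm Minimization-Based Convex Vector Optimization Algorithm," arXiv:2302.08723 (2023).

[8] E. Bergou, Y. Diouane, and V. Kungurtsev, "Complexity Iteration Analysis for Strongly Convex Multi-Objective Optimization Using a Newton Path-Following Procedure," arXiv:2004.02979 (2020).

[9] P.R. Sampaio, "Complexity Bounds for Smooth Multiobjective Optimization," arXiv:2509.13550 (2025).

[10] K. Scheinberg and Z. Xiong, "Function-free Optimization via Comparison Oracles," arXiv:2604.26867 (2026).

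[11] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[12] Z. Zhang and G. Lan, "Solving Convex Smooth Function Constrained Optimization Is Almost As Easy As Unconstrained Optimization," arXiv:2210.05807 (2022).

[13] I. Usmanova and K.Y. Levy, "Safe Primal-Dual Optimization with a Single Smooth Constraint," arXiv:2505.09349 (2025).

[14] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched Bandit Problems," *Ann. Statist.* vol. 44 (2016).

[15] G. Lan, "Bundle-Level Type Methods Uniformly Optimal for Smooth and Nonsmooth Convex Optimization," *Math. Prog.* vol. 149 (2015).

[16] E.M. Bronshtein and L.D. Ivanov, "The Approximation of Convex Sets by Polyhedra," *Siberian Math. J.* vol. 16 (1975).

[17] H.W. Lenstra, Jr., "Integer Programming with a Fixed Number of Variables," *Math. Oper. Res.* vol. 8 (1983).

[18] C. Guzmán and A. Nemirovski, "On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization," *J. Complexity* vol. 31 (2015).

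[19] J. Diakonikolas and C. Guzmán, "Lower Bounds for Parallel and Randomized Convex Optimization," arXiv:1811.01903 (2018).

[20] J.-M. Lasry and P.-L. Lions, "A Remark on Regularization in Hilbert Spaces," *Israel J. Math.* vol. 55 (1986).

[21] N. Nisan and A. Wigderson, "Rounds in Communication Complexity Revisited," *SIAM J. Comput.* vol. 22 (1993).

[22] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and Streaming Linear Programming in Low Dimensions," *Proceedings of the ACM Symposium on Principles of Database Systems* (2019).
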